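# Exact asymptotics and a compact formulation for the independent probabilistic TSP via a matrix representation of recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic traveling salesman problem (PTSP), the expected cost of a tour is a weighted sum of the expected traversal counts (ETCs) of the edges. Wang, Chen, and Ljubić convexify these counts one edge at a time. We ask how the ETCs of a tour are tied to one another. For independent customers with arbitrary positive presence probabilities, we show that one matrix identity determines them all: their Laplacian is a fixed multiple of $M(x)(I+DM(x))^{-1}$, where $M(x)$ is linear in the tour variables and $D$ is a fixed diagonal matrix. If at most one customer is present with certainty, one linear matrix inequality and one equation therefore replace all ETC inequalities and all subtour elimination constraints. For Euclidean, Manhattan, and squared Euclidean costs, the PTSP is exactly an elastic net problem.

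We then study $n$ uniformly distributed customers with a common presence probability $p$. In the unit square, as $p\to0$ and $np\to\infty$, the optimal value under squared Euclidean costs converges to $2/\sqrt3$. Under Euclidean costs its mean is at least $(8/(3\pi)-o(1))\sqrt{np}$, where $8/(3\pi)\approx0.849$ and the known upper bound is $0.922$. For every fixed $p$, as $n\to\infty$ and then the dimension grows, we determine the limiting ratio of a priori cost to reoptimization cost. It equals $2-p$ for squared Euclidean costs. For Euclidean costs it is the value of an explicit convex minimization problem, which tends to $\sqrt2$ as $p\to0$.

**Keywords:** Probabilistic traveling salesman problem; expected traversal counts; electrical networks; semidefinite formulation; random Euclidean instances

## 1 Introduction

The PTSP (Jaillet 1985, 1988) asks for an a priori tour through customers whose presence is random. Absent customers are skipped, and the goal is to minimize the expected cost of the resulting a posteriori tour. The alternative is reoptimization, which solves a new traveling salesman problem (TSP) for each realization.

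Wang, Chen, and Ljubić build an exact algorithm on the ETC of an edge, that is, the expected number of times the a posteriori tour uses it. They express each ETC as a maximum of exponentially many affine functions of the tour variables. Each of their ETC inequalities involves a single count. Yet all $\binom n2$ counts come from the same tour, which suggests the following question.

*What relation ties the ETCs of a tour together, and what does it say about optimal tours?*

We answer it for independent customers. Up to a known factor, the ETCs are the conductances seen between the terminals of an electrical network whose only tour-dependent part is the tour itself.

### 1.1 Review of related results

Earlier exact methods use integer L-shaped cuts (Laporte et al. 1994, Wissink 2023) and treat the expected recourse function as an oracle. Semidefinite formulations are known for the deterministic TSP (Cvetković et al. 1999, de Klerk et al. 2008). The elastic net (Durbin and Willshaw 1987) is a TSP heuristic that balances the stretching of a ring against its distance from the customers. We know of no exact connection between either approach and the PTSP.

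The algebra behind our identity has classical relatives. Green's matrices have tridiagonal inverses (Gantmacher and Krein 2002), and the parallel sum of positive semidefinite matrices is concave and has a variational description (Anderson and Duffin 1969, Anderson and Trapp 1975). Our observation is that the ETCs fit this framework with coefficients that do not depend on the tour.

For uniform customers in the unit square, the optimal Euclidean PTSP value is asymptotic to $\beta(p)\sqrt{np}$. The bounds of Jaillet (1985) and Bertsimas and Howell (1993), as stated by Bowler et al. (2003), are
$$\beta\le\beta(p)\le\min\{0.9212,\ \beta/\sqrt p\},$$
where $\beta$ is the TSP constant of Beardwood et al. (1959). Numerically $\beta\approx0.712$ (see Steinerberger 2015); for rigorous bounds, see Gaudio and Jaillet (2020) and Dong and Cao (2026). Simulations by Bowler et al. (2003) suggest that $\beta(p)\to0.872$ as $p\to0$. For the deterministic TSP, Rhee (1992) found the asymptotics of the constant in high dimension. We are not aware of an exactly determined constant for the PTSP in dimension two or higher.

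### 1.2 Contributions and outline

- For independent customers, we prove the matrix identity (Theorem 1). It yields an elastic net representation for Euclidean, Manhattan, and squared Euclidean costs (Corollary 4), and a smooth convex representation for arbitrary costs (Corollary 5).
- If at most one customer is certain, we obtain an exact formulation with $O(n)$ linear equations and one linear matrix inequality of order $2n$ (Theorem 6).
- For uniform customers in the square with $p\to0$ and $np\to\infty$, we find the exact limit $2/\sqrt3$ under squared Euclidean costs and show that a strip tour attains it (Theorem 7). Under Euclidean costs, we replace the lower bound $\beta$ by $8/(3\pi)$ (Theorem 9).
- For uniform customers and every fixed $p$, we determine the high-dimensional limit of the optimal value under both cost functions (Theorem 11).

Section 2 fixes notation. Section 3 proves the identity, and Section 4 derives the formulation. Sections 5 and 6 treat random instances in the plane and in high dimension. Section 7 concludes.

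## 2 Problem formulation

Let $V=\{1,\dots,n\}$ with $n\ge3$, and let $E$ be the edge set of the complete graph on $V$, with costs $c_{ij}\ge 0$. Customer $i$ is present with probability $p_i\in(0,1]$, independently of the others. Put $q_i=1-p_i$, $Q_U=\prod_{i\in U}q_i$, and $Q=Q_V$.

Let $\mathcal T\subseteq\{0,1\}^E$ be the set of incidence vectors of tours. For $x\in\mathcal T$, let $S^x_{ij}$ and $T^x_{ij}$ be the sets of interior vertices of the two tour paths between $i$ and $j$. The ETCs and the expected recourse function are
$$\theta_{ij}(x)=p_ip_j\big(Q_{S^x_{ij}}+Q_{T^x_{ij}}\big),\qquad \phi(x)=\sum_{\{i,j\}\in E}c_{ij}\theta_{ij}(x).$$
A present customer meets two traversals unless it is the only one present. Hence
$$\sum_{j\ne i}\theta_{ij}(x)=2p_i(1-Q_{V\setminus\{i\}}),\qquad \sum_{\{i,j\}\in E}\theta_{ij}(x)=N:=\sum_{i}p_i(1-Q_{V\setminus\{i\}}).\tag{1}$$

When all $p_i$ equal $p$, write $q=1-p$ and number the customers cyclically along the tour. Then
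$$\phi(x)=\sum_{l=1}^{n-1}p^2q^{l-1}C_l,\qquad C_l:=\sum_{i=1}^n c_{i,i+l}.\tag{2}$$

In a *random instance*, all $p_i$ equal $p$, the locations $z_1,\dots,z_n$ are independent and uniform in $[0,1]^d$, and $c_{ij}=|z_i-z_j|^\alpha$ with $\alpha\in\{1,2\}$. We write $\mathrm{OPT}_\alpha=\min_{x\in\mathcal T}\phi(x)$. The symbol $\mathbb E$ denotes expectation over the locations.

## 3 A matrix representation of the expected traversal counts

In this section, we express all ETCs through one matrix inverse and then derive two representations of $\phi$.

### 3.1 The identity

For $w\in\mathbb R^E$, let $L(w)=\sum_{\{i,j\}\in E}w_{ij}(e_i-e_j)(e_i-e_j)^\top$ be its Laplacian. Define
$$t_i=\frac{p_i}{1+q_i},\qquad s_i=\frac{2q_i}{1-q_i^2},\qquad D=\operatorname{diag}(s_i),\qquad \kappa=2(1-Q).$$
None of these depends on the tour. For $x\in\mathbb R_+^E$, put
$$M(x)=L\Big(\Big(\frac{x_{ij}}{t_i+t_j}\Big)_{\{i,j\}\in E}\Big),\qquad H(x)=M(x)\big(I+DM(x)\big)^{-1}.$$
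The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. The matrix $H(x)$ is symmetric.

To interpret $H(x)$, give each tour edge $\{i,j\}$ the resistance $t_i+t_j$, and attach a terminal to vertex $i$ through the resistance $s_i$. Then $H(x)$ maps terminal voltages to terminal currents.

**Theorem 1.** *For every $x\in\mathcal T$,*
$$L(\theta(x))=\kappa H(x).\tag{3}$$

*Proof.* Number the customers along the tour, with indices modulo $n$, and fix $z\in\mathbb R^n$. Define
$$f_i=\frac1{1-Q}\sum_{l=1}^n q_{i+1}\cdots q_{i+l-1}\,p_{i+l}\,z_{i+l},$$
and define $g_i$ in the same way in the opposite direction. Thus $f_i$ and $g_i$ are the mean values of $z$ at the next and previous present customers, given that someone is present. The weights in each mean sum to one, so
$$(L(\theta(x))z)_i=(1-Q)\,p_i\,(2z_i-f_i-g_i).\tag{4}$$
Comparing consecutive sums gives
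$$f_{i-1}=p_iz_i+q_if_i,\qquad g_{i+1}=p_iz_i+q_ig_i.\tag{5}$$

Set
$$y_i=\frac{p_iz_i+q_if_i+q_ig_i}{1+q_i},\qquad J_i=\frac{f_i-g_{i+1}}2,\qquad m_i=\frac{f_i+g_{i+1}}2.$$
By (5),
$$y_i=\frac{q_if_i+g_{i+1}}{1+q_i}=m_i-t_iJ_i,\qquad y_{i+1}=\frac{f_i+q_{i+1}g_{i+1}}{1+q_{i+1}}=m_i+t_{i+1}J_i.$$
Hence $y_{i+1}-y_i=(t_i+t_{i+1})J_i$. Using (5) again,
$$(M(x)y)_i=J_{i-1}-J_i=\tfrac12p_i(2z_i-f_i-g_i).\tag{6}$$
Also,
$$z_i-y_i=\frac{q_i}{1+q_i}(2z_i-f_i-g_i)=s_i(M(x)y)_i.$$
So $z=(I+DM(x))y$, and (4) and (6) give $L(\theta(x))z=\kappa M(x)y=\kappa H(x)z$. □

**Example 2.** Let $n=3$ and $p_i=1/2$. Each ETC is $3/8$, so the nonzero eigenvalue of $L(\theta)$ is $9/8$. Here $t_i=1/3$, $s_i=4/3$, and $\kappa=7/4$, and the nonzero eigenvalue of $M(x)$ is $9/2$. The right-hand side of (3) gives $\frac74\cdot\frac{9/2}{1+6}=\frac98$, as required.

### 3.2 Concave and convex representations of the expected recourse function

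The next lemma is the minimum energy principle for this network.

**Lemma 3.** *For $x\in\mathbb R^E_+$ and $z\in\mathbb R^n$,*
$$z^\top H(x)z=\min\{\,y^\top M(x)y+v^\top Dv:\ y+Dv=z\,\}.$$
*In particular, $H$ is concave in the positive semidefinite order.*

*Proof.* After substituting $y=z-Dv$, the objective is convex in $v$ with gradient $2D(v-M(x)y)$. The gradient vanishes at $y=(I+DM(x))^{-1}z$ and $v=M(x)y$, where the value is $z^\top H(x)z$. A minimum of functions affine in $x$ is concave. □

Costs have *negative type* if $c_{ij}=|z_i-z_j|^2$ for some points $z_i$ of a Euclidean space. Euclidean and Manhattan distances have this form, for suitable auxiliary points $z_i$ (Schoenberg 1938).

**Corollary 4.** *If $c_{ij}=|z_i-z_j|^2$, then for every $x\in\mathcal T$,*
$$\phi(x)=\kappa\min_{y_1,\dots,y_n}\Big\{\sum_{i\in V}\frac{|z_i-y_i|^2}{s_i}+\sum_{\{i,j\}\in E}x_{ij}\frac{|y_i-y_j|^2}{t_i+t_j}\Big\},\tag{7}$$
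*where $y_i=z_i$ is imposed, and the corresponding term omitted, when $s_i=0$.*

*Proof.* Apply Theorem 1 and Lemma 3 to each coordinate and add. □

The expression in braces is an elastic net energy with one ring point tied to each customer. For fixed $y$, minimizing it over tours is a deterministic TSP. Consequently, every optimal a priori tour is also an optimal TSP tour for the costs $|y_i-y_j|^2/(t_i+t_j)$, where $y$ is its own minimizer in (7). Moreover, alternating between a linear system for $y$ and a TSP for $x$ never increases $\phi$.

**Corollary 5.** *Let $\mathsf C$ be the cost matrix, with zero diagonal, and choose $\gamma$ with $\mathsf C+\gamma I\succeq0$. On $\mathcal T$,*
$$\phi(x)=\gamma N-\tfrac{\kappa}{2}\langle \mathsf C+\gamma I,\ H(x)\rangle,$$
*and the right-hand side is smooth and convex on $\mathbb R^E_+$.*

*Proof.* We have $\phi(x)=-\frac12\langle\mathsf C,L(\theta(x))\rangle$, and $\operatorname{tr}L(\theta(x))=2N$ by (1). Now apply Theorem 1 and Lemma 3. □

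## 4 A formulation with one linear matrix inequality

We now use (3) to describe tours and their ETCs together. Consider the constraints
$$\sum_{j\ne i}x_{ij}=2\quad(i\in V),\qquad \sum_{\{i,j\}\in E}\theta_{ij}=N,\qquad x\in\{0,1\}^E,\quad\theta\in\mathbb R^E,\tag{8}$$
$$\begin{pmatrix}\kappa M(x)-L(\theta)&-L(\theta)D\\-DL(\theta)&\kappa D-DL(\theta)D\end{pmatrix}\succeq0.\tag{9}$$
The matrix in (9) is affine in $(x,\theta)$.

**Theorem 6.** *Suppose that $p_i=1$ for at most one customer. Then $(x,\theta)$ satisfies (8) and (9) if and only if $x\in\mathcal T$ and $\theta=\theta(x)$.*

*Proof.* The quadratic form of (9) at $(y,v)$ is
$$\kappa\big(y^\top M(x)y+v^\top Dv\big)-(y+Dv)^\top L(\theta)(y+Dv).$$
By Lemma 3, (9) is therefore equivalent to $L(\theta)\preceq\kappa H(x)$. Theorem 1 and (1) give the "if" part.

Conversely, (8) makes $x$ a union of disjoint cycles, and $H(x)$ is block diagonal. Apply Theorem 1 and (1) to the cycle with vertex set $U$. For $i\in U$, this gives
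$$H(x)_{ii}=h_i(Q_{U\setminus\{i\}}),\qquad h_i(u):=\frac{p_i(1-u)}{1-q_iu}.$$
Each $h_i$ is strictly decreasing on $[0,1)$, and $\kappa\sum_ih_i(Q_{V\setminus\{i\}})=2N$. We always have $Q_{U\setminus\{i\}}\ge Q_{V\setminus\{i\}}$.

If there are several cycles, one of them has no certain customer, and the last inequality is strict for its vertices. Then $\kappa\operatorname{tr}H(x)<2N=\operatorname{tr}L(\theta)$, a contradiction. So $x$ is a tour. The matrix $\kappa H(x)-L(\theta)$ is now positive semidefinite with trace zero, hence zero, and (3) gives $\theta=\theta(x)$. □

Minimizing $\sum c_{ij}\theta_{ij}$ subject to (8) and (9) thus solves the PTSP. This is a statement about exactness and size; we make no claim about the strength of the continuous relaxation.

## 5 Random instances in the plane

Throughout this section, $d=2$ and $p=p_n$ satisfies $p\to0$ and $\lambda:=np\to\infty$.

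### 5.1 Squared Euclidean costs

The elastic net replaces a tour by a smoothed polygon. A short polygon is far from most customers, while a long one has large stretching energy. We quantify this with a tube estimate, as is done for the average-distance problem (Mosconi and Tilli 2005).

**Theorem 7.** *The value $\mathrm{OPT}_2$ converges to $2/\sqrt3$ in $L^1$. So does the expected cost of the strip tour defined in the proof.*

*Proof.* **Lower bound.** With equal probabilities, (7) reads
$$\phi(x)=(1-q^n)(1+q)\min_y\Big\{\frac pq\sum_i|z_i-y_i|^2+\frac1p\sum_i|y_i-y_{i+1}|^2\Big\}.$$
The prefactor tends to $2$. Let $\Gamma$ be the closed polygon through $y_1,\dots,y_n$, and write its length as $a\sqrt\lambda$. By the Cauchy–Schwarz inequality, the expression in braces is at least
$$B:=\frac\lambda n\sum_i\operatorname{dist}(z_i,\Gamma)^2+a^2.$$
We show that $B\ge1/\sqrt3-4\delta_n$, where $\delta_n$ does not depend on $\Gamma$ and $\mathbb E\delta_n\to0$. We may assume $a\le1$.

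Divide the square into $m^2$ equal cells, with $m=\lceil(\lambda n)^{1/4}\rceil$. Let $\varepsilon_n$ be the sum, over cells, of the absolute difference between the fraction of customers in the cell and $m^{-2}$. Then $\mathbb E\varepsilon_n\le m/\sqrt n\to0$. Also $\sqrt\lambda/m\to0$.

The $r$-neighborhood of a polygon of length $\ell$ has area at most $2r\ell+\pi r^2$: start from one disc, and note that each successive segment adds at most $2r$ times its length. Apply this with $r=u/\sqrt\lambda+\sqrt2/m$, where $0\le u\le2$. The fraction of customers within distance $u/\sqrt\lambda$ of $\Gamma$ is then at most $2au+\delta_n$, where
$$\delta_n=\varepsilon_n+2\sqrt{2\lambda}/m+\pi\big(2/\sqrt\lambda+\sqrt2/m\big)^2.$$
With $\bar a=\max\{a,1/4\}$, we obtain
$$B\ge\int_0^22u\,(1-2\bar au-\delta_n)^+du+a^2\ge\frac1{12\bar a^2}+a^2-4\delta_n\ge\frac1{\sqrt3}-4\delta_n.$$
Hence $\mathbb E\,(2/\sqrt3-\mathrm{OPT}_2)^+\to0$.

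**Upper bound.** We adapt the strip tour of Beardwood et al. (1959), adding a return strip so that no long closing edge is needed. Choose even integers $k$ such that $w=1/k$ satisfies $\lambda w^2\to\sqrt{12}$. Traverse $[0,w]\times[0,1]$ downward. Then traverse the rectangles $[w,1]\times[(j-1)w,jw]$ for $j=1,\dots,k$, alternately rightward and leftward. Within each rectangle, visit customers in the order of their long coordinate.

A rectangle of length $\ell$ contains $\nu\sim\mathrm{Bin}(n,p\ell w)$ present customers. Given $\nu$, each longitudinal spacing has mean square $2\ell^2/((\nu+1)(\nu+2))$, and each transverse step has mean square $w^2/6$. Since the mean of $1/(\nu+1)$ is at most $1/(\lambda\ell w)$, the edges inside the rectangle have mean total cost at most
$$\ell w\Big(\frac2{\lambda w^2}+\frac{\lambda w^2}6\Big).$$
The sum over all rectangles tends to $2/\sqrt3$.

Suppose that every rectangle contains a present customer. Each of the $k+1$ connecting edges then has length at most two end spacings plus $O(w)$, so it contributes $O(1/\lambda)$ in mean. The opposite event has probability at most $(k+1)e^{-\lambda w(1-w)}$, and on it the connecting edges cost at most $2(k+1)$. Both contributions vanish. Together with the lower bound, this proves both assertions. □

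### 5.2 Euclidean costs

For Euclidean costs we use a second joint property of the ETCs: they dominate a positive combination of cliques on consecutive customers. Let $W_k=\sum_{l<k}(k-l)C_l$. This is the sum, over the $n$ arcs of $k$ consecutive customers, of all pairwise costs within the arc. Since
$$p^2q^{l-1}=\sum_{k>l}(k-l)\,p^4q^{k-2},$$
equation (2) gives
$$\phi(x)\ge\sum_{k=2}^np^4q^{k-2}W_k\ge\sum_{k=2}^np^4q^{k-2}\sum_{i\in V}G_k(i),\tag{10}$$
where $G_k(i)$ is the least sum of pairwise costs of a $k$-set containing $i$.

Let $\mu=128/(45\pi^{3/2})<1$ be the mean distance between two uniform points of a disc of area one. If two independent points have a common density bounded by $b$, their mean distance is at least $\mu/\sqrt b$. This follows by writing $|u|=\int_0^\infty(1-\mathbf 1_{|u|\le r})\,dr$ and applying the Riesz rearrangement inequality and the bathtub principle (Lieb and Loss 2001, Theorems 3.7 and 1.14).

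**Lemma 8.** *Let $\alpha=1$. For every $\varepsilon>0$ there is $k_0$ such that, for all $n\ge k\ge k_0$,*
$$\mathbb E\,G_k(i)\ge(1-\varepsilon)\,\frac\mu2\,k^2\sqrt{k/n}.$$

*Proof.* Enlarge the square by the factor $\sqrt{n/k}$ and lay down a grid of side $\eta$. There are $O(k^2/\eta^2)$ cells within distance $k$ of $z_i$. By Chernoff's bound, none of them contains more than $(1+\eta)\eta^2k$ customers, with probability tending to one as $k\to\infty$, uniformly in $n\ge k$. Assume this event, and let $U\ni i$ have size $k$.

If some member of $U$ is farther than $k$ from $z_i$, the triangle inequality shows that the pairwise distances in $U$ sum to at least $(k-1)k\ge\mu k^2/2$.

Otherwise, spread mass $1/k$ uniformly over the cell of each member of $U$. The resulting density is at most $1+\eta$, and spreading changes each distance by at most $2\sqrt2\eta$. The pairwise distances therefore sum to at least
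$$\frac{k^2}2\Big(\frac{\mu}{\sqrt{1+\eta}}-2\sqrt2\eta\Big).$$
Take $\eta$ small and undo the scaling. □

**Theorem 9.** *We have $\liminf\mathbb E\,\mathrm{OPT}_1/\sqrt{np}\ge8/(3\pi)$. In particular, $\liminf_{p\to0}\beta(p)\ge8/(3\pi)>0.848$.*

*Proof.* By (10) and Lemma 8,
$$\frac{\mathbb E\,\mathrm{OPT}_1}{\sqrt{np}}\ge(1-\varepsilon)\frac\mu2\sum_{k=k_0}^np\,(pk)^{5/2}q^{k-2}.$$
The sum tends to $\int_0^\infty u^{5/2}e^{-u}du=15\sqrt\pi/8$, and $\frac\mu2\cdot\frac{15\sqrt\pi}8=\frac8{3\pi}$. The last assertion follows by choosing $n$ large enough for each $p$. □

## 6 Random instances in high dimension

In this section, $p\in(0,1]$ is fixed. We first define the limiting constant, and then prove matching lower and upper bounds.

### 6.1 The limiting constant

For a real polynomial or power series in $X$, let $\|\cdot\|$ be the Euclidean norm of its coefficients. Write $[l]=1+X+\dots+X^{l-1}$, and define
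$$F_\alpha(b)=\sum_{l\ge1}pq^{l-1}\|[l]\,b\|^\alpha,\qquad \rho_\alpha(p)=\inf\{F_\alpha(b):\ b\in\mathbb R[X],\ b(0)=1\}.$$
The function $F_\alpha$ is convex. One can think of $b$ as a linear filter that turns orthonormal innovations into the successive edges of a tour. For $\alpha=2$, the minimization is a prediction problem of Szegő type.

**Proposition 10.** *We have $\rho_\alpha(1)=1$, $\rho_2(p)=2-p$, $\rho_1(p)\le\sqrt{2-p}$, and $\lim_{p\to0}\rho_1(p)=\sqrt2$.*

*Proof.* For $p=1$ we have $F_\alpha(b)=\|b\|^\alpha$, which gives the first claim. The Fourier form of (3) on an infinite tour is
$$\sum_{l\ge1}pq^{l-1}|1-e^{\mathrm il\omega}|^2=(1+q)\frac{|1-e^{\mathrm i\omega}|^2}{|1-qe^{\mathrm i\omega}|^2},$$
as one can also check by summing the geometric series. Parseval's identity gives
$$F_2(b)=(1+q)\Big\|\frac b{1-qX}\Big\|^2.\tag{11}$$
If $b(0)=1$, this is at least $1+q$, with equality for $b^*=1-qX$. Jensen's inequality gives $F_1(b^*)\le\sqrt{1+q}$.

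For the last claim, let $b(0)=1$ and $F_1(b)\le2$. Then $\|b\|\le 2/p$, so $\|[l]b\|\le2l/p$. Polarizing (11) gives
$$1+q=\sum_{l\ge1}pq^{l-1}\langle[l]b,[l]b^*\rangle.$$
Here $\|[l]b^*\|^2=1+q^2+(l-1)p^2$, which is at most $2+\sqrt p$ for $l\le p^{-3/2}$. The terms with larger $l$ sum to at most $\sum_{l>p^{-3/2}}4l^2q^{l-1}$, which tends to zero with $p$. Hence $1+q\le(2+\sqrt p)^{1/2}F_1(b)+o(1)$, uniformly in $b$. □

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Theorem 11.** *Let $p\in(0,1]$ and $\alpha\in\{1,2\}$. As $d\to\infty$, both the lower and the upper limit, as $n\to\infty$, of*
$$\frac{\mathbb E\,\mathrm{OPT}_\alpha}{p\,n^{1-\alpha/d}\,\omega_d^{-\alpha/d}}$$
*converge to $\rho_\alpha(p)$. The same holds for the ratio of $\mathbb E\,\mathrm{OPT}_\alpha$ to the mean cost of reoptimization.*

The case $p=\alpha=1$ is the theorem of Rhee (1992). Applying the first assertion with $p=1$ to the binomially many present customers shows that reoptimization costs asymptotically $(np)^{1-\alpha/d}\omega_d^{-\alpha/d}$. Since $p^{\alpha/d}\to1$, the second assertion follows from the first.

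To prove the first, rescale the cube to have volume $n\omega_d$. We must show that $\mathbb E\,\mathrm{OPT}_\alpha/(pn)\to\rho_\alpha(p)$. Assume $d\ge4$. Below, $o(1)$ denotes a quantity whose upper limit in $n$, in absolute value, tends to zero as $d\to\infty$.

Bollobás and Meir (1992) proved that every finite subset of $[0,1]^d$ has a tour with $(\sum_e|e|^d)^{1/d}\le9\sqrt d$. Use Hölder's inequality and $\sqrt d\,\omega_d^{1/d}<5$. In the rescaled cube, any $m$ customers, where $3\le m\le n$, then have a tour with
$$\sum_e|e|^\alpha\le45^\alpha n\,(m/n)^{1-\alpha/d}\le45^\alpha n\,(m/n)^{1/2}.\tag{12}$$
Every tour satisfies $C_l\le l^\alpha C_1$ and $p^2C_1\le\phi$. By (2) and (12), an optimal a priori tour therefore has $C_1\le B_pn$, where $B_p$ depends only on $p$.

### 6.2 The lower bound

**Lemma 12.** *In the rescaled cube, $\mathbb E\,\mathrm{OPT}_\alpha/(pn)\ge\rho_\alpha(p)-o(1)$.*

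*Proof.* Fix an integer $K$, a number $R\ge1$, and $\varepsilon\in(0,1)$, and let $d>K$. For locations $u_0,\dots,u_K$ of distinct customers, put $v_k=u_k-u_{k-1}$. Let $h_k$ be the distance from $v_k$ to the span of $v_1,\dots,v_{k-1}$. Call the tuple *flat* if all $|v_k|\le R$ and $\sum_kh_k\le(1-\varepsilon)K$.

**Step 1: flat tuples are rare.** Their expected number is at most $n\omega_d^{-K}$ times the volume of the set of flat $(v_1,\dots,v_K)$. Given the earlier vectors, the component of $v_k$ in their span ranges over a volume of at most $(2R)^{k-1}$. The orthogonal component contributes
$$(d-k+1)\,\omega_{d-k+1}h_k^{d-k}\,dh_k\le d^k\omega_d\,h_k^{d-k}\,dh_k.$$
The inequality of arithmetic and geometric means gives $\prod_kh_k^{d-k}\le R^{K^2}(1-\varepsilon)^{K(d-K)}$. So the expected number of flat tuples is at most
$$n\,O_{K,R}\big(d^{K^2}(1-\varepsilon)^{Kd}\big)=n\cdot o(1).$$

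An optimal tour has $n$ windows of $K+1$ consecutive customers. At most $KB_pn/R$ of them contain an edge longer than $R$. Hence the number $n'$ of windows with $\sum_kh_k>(1-\varepsilon)K$ satisfies
$$\mathbb E\,n'/n\ge1-KB_p/R-o(1).\tag{13}$$

**Step 2: each window yields a polynomial.** Let $e_1,\dots,e_K$ be the Gram–Schmidt basis of $v_1,\dots,v_K$, which are almost surely independent. Define
$$b^{(k)}=\sum_{j\le k}\langle v_k,e_j\rangle X^{k-j},\qquad b=\sum_{k=1}^Kb^{(k)}.$$
Then $b(0)=\sum_kh_k$. Put $u_k=u_0$ for $k<0$, $u_k=u_K$ for $k>K$, and $b^{(k)}=0$ for $k\notin\{1,\dots,K\}$. The coordinates of $u_k-u_{k-l}$ are the coefficients of $\sum_{m=0}^{l-1}X^mb^{(k-m)}$. Over $k=1,\dots,K+l-1$, these polynomials sum to $[l]b$. By convexity,
$$\|[l]b\|^\alpha\le(K+l)^{\alpha-1}\sum_{k=1}^{K+l-1}|u_k-u_{k-l}|^\alpha.\tag{14}$$

**Step 3: summation.** The sum in (14) has at most $K$ terms that join customers $l$ positions apart, and none if $l>K$. It has at most $2l$ other terms, each joining customers fewer than $l$ positions apart. Its total over all $n$ windows is thus at most
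$$KC_l\,\mathbf 1_{l\le K}+2l^{\alpha+1}C_1.$$
Multiply (14) by $pq^{l-1}$ and sum over $l$ and over the windows. Using $F_\alpha(b)\ge\rho_\alpha(p)\,b(0)^\alpha$, $C_l\le l^\alpha C_1$, and (2), we obtain
$$n'\rho_\alpha(p)(1-\varepsilon)^\alpha K^\alpha\le K^\alpha\,\mathrm{OPT}_\alpha/p+O_p(K^{\alpha-1}n).$$
Take expectations and apply (13). Then let $R\to\infty$, $K\to\infty$, and $\varepsilon\to0$, in that order. □

### 6.3 The upper bound

We cover almost all customers by paths of a prescribed shape. The tool is the following theorem of Kahn (1996). For every $K$ and $\eta>0$ there is $\delta>0$ with this property: if a $K$-uniform hypergraph has a fractional matching in which every pair of vertices has load at most $\delta$, then it has a matching of size at least $1-\eta$ times the total weight.

Fix a polynomial $a=\sum_m a_mX^m$ with $a_0=1$, and put $A=4\sum_m|a_m|$. Call a path $u_1,\dots,u_K$ *good* if its diameter is at most $A$ and
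$$|u_k-u_j|^\alpha\le(1+\eta)\,\|(1-X^{k-j})a\|^\alpha\qquad\text{for all }j<k.$$

**Lemma 13.** *For fixed $a$, $K\ge2$, and $\eta>0$, there are disjoint good paths of customers that leave an expected fraction of at most $\eta+o(1)$ uncovered.*

*Proof.* Let $\zeta_j$, $j\in\mathbb Z$, be independent and uniform in the ball of radius $d^{1/d}$ centered at the origin. Put $U_k=\sum_ma_m\zeta_{k-m}$. The path $U_1,\dots,U_K$ has diameter at most $A$. As $d\to\infty$, we have $|\zeta_j|\to1$ and $\langle\zeta_j,\zeta_k\rangle\to0$ in probability for $j\ne k$. So the path is good with probability $1-o(1)$.

Let $f(u_1,\dots,u_K)$ be the density of $(U_k-U_1)_{k\ge2}$, evaluated at $(u_k-u_1)_{k\ge2}$. For nonempty $J\subseteq\{1,\dots,K\}$, let $f_J$ be the integral of $f$ over the points with indices outside $J$. If $|J|=1$, then $f_J=1$. Otherwise $f_J$ is the density of the differences from the first point indexed by $J$. Each $U_k$ equals $\zeta_k$ plus a function of earlier innovations, so
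$$f_J\le(d\,\omega_d)^{1-|J|}.\tag{15}$$

Give each ordered $K$-tuple $e$ of distinct customers the weight $w(e)=\omega_d^{K-1}f(e)/K$. Let $Y_i$ be the total weight of the tuples containing $i$. The customer density is $1/\omega_d$, and only a vanishing fraction of the cube lies within distance $A$ of its boundary. Hence $\mathbb EY_i\le1$, and $\mathbb EY_i\to1$ as $n\to\infty$.

Let $Z(e)$ be the total weight of the tuples sharing at least two customers with $e$, including $e$ itself. Condition on the locations in $e$. By (15), the tuples meeting $e$ in a specified set of $s\ge2$ customers have expected weight at most
$$K^s\,\omega_d^{K-1}\,\omega_d^{-(K-s)}\,(d\,\omega_d)^{1-s}=K^sd^{1-s}.$$
The conditional mean of $Z(e)$ is therefore $O_K(1/d)$.

Pairs of tuples meeting only in $i$ contribute at most $1$ to $\mathbb EY_i^2$. The other pairs contribute at most $\mathbb E\sum_{e\ni i}w(e)Z(e)=O_K(1/d)$. Thus $\mathbb E(Y_i-1)^2=o(1)$.

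Now delete the tuples that are not good and those with $Z(e)>\delta$. By the first paragraph and Markov's inequality, the expected weight lost is $n\cdot o(1)$. Divide each remaining weight by $\max\{1,\max_{i\in e}Y_i\}$. This loses at most $\sum_i(Y_i-1)^+$, whose mean is $n\cdot o(1)$.

After merging tuples with the same underlying set, we have a fractional matching. Its pair loads are at most $\delta$, and its expected total weight is $(1-o(1))n/K$. Kahn's theorem completes the proof. □

**Lemma 14.** *In the rescaled cube, $\mathbb E\,\mathrm{OPT}_\alpha/(pn)\le\rho_\alpha(p)+o(1)$.*

*Proof.* Let $b(0)=1$. Subtracting $b(1)(X+\dots+X^j)/j$ from $b$ preserves $b(0)$ and creates a root at $1$. The change has norm $|b(1)|/\sqrt j$, so its effect on $F_\alpha(b)$ vanishes as $j\to\infty$. We may therefore assume that $b=(1-X)a$ with $a(0)=1$. Then $[l]b=(1-X^l)a$.

Take the paths from Lemma 13, and let $\gamma n$ customers remain uncovered. The first customers of the paths and the uncovered customers form a set of size $m\le n(1/K+\gamma)$. Order this set as in (12), and traverse each path on reaching its first customer.

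Call the $m$ tour edges that lie in no path *links*. Each link is at most $A$ longer than the corresponding edge in (12). The links therefore have total cost $O_a(n\sqrt{m/n})$. This bound does not grow with $K$, because $A$ does not depend on $K$.

Consider an arc of $l$ tour edges. If it contains no link, the cost between its ends is at most $(1+\eta)\|[l]b\|^\alpha$. At most $lm$ arcs contain a link, and the ends of such an arc are at distance at most $lA$ plus the lengths of its links. Consequently,
$$C_l\le(1+\eta)\,n\,\|[l]b\|^\alpha+O_a\big(l^{\alpha+1}n\sqrt{m/n}\big).$$
By (2), Lemma 13, and Jensen's inequality,
$$\frac{\mathbb E\,\mathrm{OPT}_\alpha}{pn}\le(1+\eta)F_\alpha(b)+O_{a,p}\Big(\sqrt{1/K+\eta+o(1)}\Big).$$
Let $K\to\infty$ and $\eta\to0$, and take the infimum over $b$. □

Lemmas 12 and 14 prove Theorem 11.

## 7 Conclusion and future work

For independent customers, the ETCs of a tour are the response of an electrical network built on that tour. This gives a compact exact formulation and identifies the PTSP with an elastic net for costs of negative type. On uniform random instances, it leads to the exact constants $2/\sqrt3$ and $2-p$ for squared Euclidean costs.

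Several questions remain. For Euclidean costs in the plane, the small-$p$ constant is only confined to the interval $[8/(3\pi),\,0.9212]$, and we have no closed form for $\rho_1(p)$. The identity uses independence, whereas the representation of Wang, Chen, and Ljubić allows arbitrary distributions. Finally, we have not tested whether cuts derived from (9), or the alternating method following Corollary 4, help in computation.

## References

Anderson WN, Duffin RJ (1969) Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26:576–594.

Anderson WN, Trapp GE (1975) Shorted operators II. *SIAM J. Appl. Math.* 28:60–71.

Beardwood J, Halton JH, Hammersley JM (1959) The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55:299–327.

Bertsimas D, Howell LH (1993) Further results on the probabilistic traveling salesman problem. *Eur. J. Oper. Res.* 65:68–95.

Bollobás B, Meir A (1992) A travelling salesman problem in the k-dimensional unit cube. *Oper. Res. Lett.* 11:19–21.

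Bowler NE, Fink TMA, Ball RC (2003) Characterization of the probabilistic traveling salesman problem. *Phys. Rev. E* 68:036703.

Cvetković D, Čangalović M, Kovačević-Vujčić V (1999) Semidefinite programming methods for the symmetric traveling salesman problem. *Proc. 7th IPCO*, 126–136.

de Klerk E, Pasechnik DV, Sotirov R (2008) On semidefinite programming relaxations of the traveling salesman problem. *SIAM J. Optim.* 19:1559–1573.

Dong Z, Cao J (2026) New bounds for the Euclidean TSP constant. arXiv:2610.02809.

Durbin R, Willshaw D (1987) An analogue approach to the travelling salesman problem using an elastic net method. *Nature* 326:689–691.

Gantmacher FR, Krein MG (2002) *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition (AMS Chelsea).

Gaudio J, Jaillet P (2020) An improved lower bound for the traveling salesman constant. *Oper. Res. Lett.* 48:67–70.

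Jaillet P (1985) *Probabilistic Traveling Salesman Problems*. Ph.D. thesis, MIT.

Jaillet P (1988) A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Oper. Res.* 36:929–936.

Kahn J (1996) A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms* 8:149–157.

Laporte G, Louveaux FV, Mercure H (1994) A priori optimization of the probabilistic traveling salesman problem. *Oper. Res.* 42:543–549.

Lieb EH, Loss M (2001) *Analysis*, second edition (AMS).

Mosconi SJN, Tilli P (2005) Γ-convergence for the irrigation problem. *J. Convex Anal.* 12:145–158.

Rhee WT (1992) On the travelling salesperson problem in many dimensions. *Random Structures Algorithms* 3:227–233.

Schoenberg IJ (1938) Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44:522–536.

Steinerberger S (2015) New bounds for the traveling salesman constant. *Adv. Appl. Probab.* 47:27–36.

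Wang YR, Chen WK, Ljubić I. An exact algorithm for the probabilistic TSP via a new tractable convex representation of recourse. Preprint.

Wissink P (2023) The traveling salesman problem with stochastic and correlated customers. *Transportation Sci.* 57:1321–1339.
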